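\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\eps}{\varepsilon}
\newcommand{\cB}{\mathcal B}
\newcommand{\cC}{\mathcal C}
\newcommand{\cD}{\mathcal D}
\newcommand{\cX}{\mathcal X}
\newcommand{\err}{\operatorname{err}}
\newcommand{\loc}{\operatorname{loc}}
\newcommand{\dep}{\operatorname{dep}}
\newcommand{\Lap}{\operatorname{Lap}}
\newcommand{\tO}{\widetilde O}
\newcommand{\tG}{\widetilde\Gamma}
\newcommand{\tl}{\tilde\ell}

\title{Lower Bounds for Private Component-by-Component Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
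\maketitle

\begin{abstract}
Karni and Tsfadia combine $k$ private component oracles, each reliable only on realizable samples, into a differentially private learner. Its sample size exceeds the cost of one component step by a factor of $\tO(\sqrt k/\eps)$. We ask whether the factor $\sqrt k$ is needed. We show that their bound extends to multiclass problems, with the graph dimension in place of the VC dimension and a possibly improper last oracle. Our main result is that in this generality the bound is optimal up to logarithmic factors. There is a class of graph dimension at most $k$ whose oracles misclassify at most $\lambda$ examples each, while every private learner needs $\widetilde\Omega(k^{3/2}\lambda/(\alpha\eps))$ examples. The lower bound holds for inverse-polynomial $\delta$ and for arbitrary learners, whether or not they use the oracles. It rests on an embedding of a full-length fingerprinting code into a class of graph dimension two. For binary classes with proper oracles we prove two further limits: the overhead is $\Omega(k/\eps)$ when $\delta$ is very small, and oracles of accuracy $\tau$ can force an overhead of $e^{\Omega(\tau k)}$. Whether $\sqrt k$ is necessary in that restricted setting, for inverse-polynomial $\delta$, is left open.
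\end{abstract}

\section{Introduction}

A computation on personal records is differentially private if its output reveals little about any one record \cite{DMNS06}. Formally, a randomized algorithm $A$ is $(\eps,\delta)$-differentially private (DP) if
\[
\Pr[A(S)\in E]\le e^\eps\Pr[A(S')\in E]+\delta
\]
for all events $E$ and all datasets $S,S'$ that differ in one record. Running $k$ private steps on the same records usually multiplies the required amount of data by about $\sqrt k$. For statistical queries this factor is unavoidable \cite{BUV14}. We study whether it is also unavoidable when the steps build a hypothesis for a realizable learning problem.

\subsection{Private Learning}

A private $(\alpha,\beta)$-PAC learner receives examples labeled by an unknown concept. It must be differentially private and, with probability $1-\beta$, return a hypothesis of error at most $\alpha$ \cite{KLNRS11}. In this setting, square-root composition costs have repeatedly turned out to be removable. For rectangles the dependence on the dimension $d$ fell from $d^{1.5}$ to nearly linear \cite{SS21}, and for thresholds on $N$ points $(\log^*N)^{1.5}$ fell to nearly $\log^*N$ \cite{CLNSS23}. In both cases each step looks closely at only a few examples, which can then be deleted. One may suspect that realizability always allows such a saving.

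\subsection{Private Component-by-Component Learning}

The framework of Karni and Tsfadia \cite{KT26} makes this a precise question. A concept is described by $k$ components. The $i$th oracle sees the components chosen so far and a sample that is realizable by some concept extending them. It privately chooses the next component so that some extension has empirical error at most $\tau$, provided that it has $M_A(\tau)$ examples. For a binary class of VC dimension $v$, they obtain a private learner with sample complexity
\begin{equation}\label{eq:KT}
\tO\!\left(\frac{\sqrt k}{\eps}\max\left\{\frac{kv}{\alpha},\;M_A\!\left(\frac{\alpha}{40k}\right)\right\}\right).
\end{equation}
We call the factor in front of the maximum the \emph{overhead}.

To our knowledge, no lower bound on the overhead that grows with $k$ was known. Direct-sum theorems \cite{BNSV15,DS26} show that $k$ independent problems of cost $\lambda$ require $\Omega(k\lambda/(\alpha\eps))$ examples, but this is only of order $M_A(\alpha/k)/\eps$. Fingerprinting codes do produce a square root. However, the obvious way to turn a code for $d$ users into a learning problem gives dimension about $d^2$, and then the term $kv/\alpha$ already exceeds the lower bound.

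\subsection{Our Results}

We allow any finite label set and measure a class by its graph dimension, which for binary labels is the VC dimension. We also allow the last oracle to output a hypothesis outside the class. Neither change affects the upper bound. Throughout, $\tO$ and $\widetilde\Omega$ hide logarithmic factors in the displayed quantities and in $1/\delta$.

\begin{theorem}[Informal version of Theorem~\ref{thm:upper}]\label{thm:intro-upper}
With a different constant in place of $40$, the bound \eqref{eq:KT} holds for multiclass classes of graph dimension $v$, even if the last oracle is improper.
\end{theorem}

Our main result is a matching lower bound.

\begin{theorem}[Informal version of Theorem~\ref{thm:main}]\label{thm:intro-main}
For all $k\ge3$, $\alpha\le 1/16$ and $M\ge k^2/\alpha$, there is a multiclass class of graph dimension $v\le k$ with $k$ component oracles, the last one improper, such that
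\[
\max\left\{\frac{kv}{\alpha},\;M_A\!\left(\frac{\alpha}{40k}\right)\right\}=\tO(M),
\]
while every $(\eps,\delta)$-DP learner with $\eps\le1$ and $\delta\le\eps/(25M)$ needs $\Omega(\sqrt k\,M/\eps)$ examples.
\end{theorem}

The optimal overhead in this setting is therefore $\widetilde\Theta(\sqrt k/\eps)$. Since $M$ may be any large polynomial in $k$, the exponent $1/2$ cannot be lowered even if the dimension term is replaced by an arbitrary polynomial in $k$ and $v$. The lower bound is a property of the class, so it also applies to learners that never call the oracles.

The proof uses both many labels and an improper last oracle. For binary classes with proper oracles, exactly as in \cite{KT26}, we prove two other limits. The first shows that the overhead must depend on $\delta$ if it is to be $o(k)$. The second shows that the accuracy $\Theta(1/k)$ demanded of the oracles at constant $\alpha$ cannot be relaxed to $\omega(\log k/k)$ at polynomial overhead.

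\begin{theorem}[Informal versions of Theorems~\ref{thm:pure} and~\ref{thm:accuracy}]
For binary classes with proper oracles:
\begin{enumerate}
\item if $\delta\le\eps2^{-2k^2}$, proper learning can require overhead $\Omega(k/\eps)$;
\item for $k\ge6/\tau$, learning to constant accuracy can require $\widetilde\Omega(e^{\tau k/12}M_A(\tau))$ examples.
\end{enumerate}
\end{theorem}

\subsection{Related Work}

Stemmer and Tsfadia \cite{ST26} constructed binary classes of VC dimension two whose private sample complexity is superlinear in the Littlestone dimension. They use iterated subcubes (power complexes), among any three of which one contains the intersection of the other two. We use the same recursion and the same property. We add a parity condition that ties the subcubes to a graph, and our hardness proof is different: it goes through fingerprinting codes \cite{Tardos08,BUV14}. This is what lets the difficulty be split into $k$ steps, each cheaper by a factor of $\sqrt k$.

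Moran, Shlimovich and Yan \cite{MSY26} gave a multiclass class of Littlestone dimension two that is not privately learnable. Like them, we complete a partial concept with a label unique to that concept, an idea that goes back to \cite{DSBS15}, and we extract a short list from a hypothesis. Their class has unbounded graph dimension, so it does not bear on \eqref{eq:KT}. Lemma~\ref{lem:sum} is a version of the direct-sum arguments of \cite{BNSV15,DS26}. Our upper bound follows the plan of \cite{KT26}. It uses the relabeling idea of \cite{BNS15} and, as in \cite{LWY25}, scores the candidates from a subsample on a larger sample.

\subsection{Open Questions}

We do not know the optimal overhead for binary classes when $\delta$ is inverse polynomial. Theorem~\ref{thm:intro-main} shows that any argument removing the factor $\sqrt k$ from \eqref{eq:KT} must use a bound on the number of labels, the properness of the last oracle, or further structure of the class. Our results give no new bound for halfspaces. Finally, the domain and label set of our class have tower size, and it would be interesting to make them small.

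\subsection{Paper Organization}

Section~\ref{sec:technique} outlines the proof, and Sections~\ref{sec:prelim} and~\ref{sec:framework} contain tools and definitions. Section~\ref{sec:base} constructs the base class and Section~\ref{sec:lower} proves the main theorem. Section~\ref{sec:upper} proves the matching upper bound. Section~\ref{sec:binary} treats binary classes.

\section{Our Technique}\label{sec:technique}

\paragraph{A task whose cost composes as a square root.}
Each label is a $K$-tuple of vertices in a graph of very large girth. Each concept has a center, and its labels lie near that center. In one coordinate, a vertex near the center can be found privately from polylogarithmically many examples. Doing this in $K/k$ coordinates takes about $\sqrt{K/k}$ examples. Doing it in all coordinates takes about $d=\sqrt K$ examples, because a nearby vertex lets us break a fingerprinting code. An accurate hypothesis cannot avoid this task, since its range contains a correct label.

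\paragraph{Keeping the dimension constant.}
Each point has a $K$-dimensional location, and a concept gives such labels only to points located near its center. Checking the $K$ coordinates separately would make the dimension at least $K$. Instead, a point is a set of pairs, and its location is determined by parities within that set. Membership in a single iterated subcube then forces all $K$ coordinates to be near the center. The subcubes also leave enough freedom to change one row of the code by changing one example.

\paragraph{Discarding or advancing.}
An oracle that has enough examples locates the next $K/k$ coordinates without misclassifying anything. To handle samples that are too small, we take $\Theta(k)$ independent copies of the class. If some copy has few examples, the oracle gives up on that one copy. Otherwise it advances in all copies at once. Each kind of step occurs $O(k)$ times and loses $\lambda\approx d/\sqrt k$ examples at most. A learner must handle most copies, which takes about $kd=k^{3/2}\lambda$ examples.

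\section{Preliminaries}\label{sec:prelim}

\subsection{Notation and PAC Learning}

Domains and label sets are finite. We write $\err_S$ and $\err_\cD$ for empirical and population error. A sample or distribution is \emph{realizable} by $\cC$ if some $c\in\cC$ has error zero on it. An $(\alpha,\beta)$-learner, given i.i.d.\ examples from any realizable $\cD$, outputs $h$ with $\err_\cD(h)\le\alpha$ with probability at least $1-\beta$. It is \emph{proper} if always $h\in\cC$. The \emph{graph dimension} of $\cC$ is the VC dimension of the family of sets $\{(x,c(x)):x\in\cX\}$, $c\in\cC$.

We use the relative form of uniform convergence \cite{LLS01}. Let a family of sets have VC dimension $O(v)$, and let $P$ be the empirical measure of $C(v/\tau)\log(2/\tau)$ or more i.i.d.\ draws from $\cD$, for a large constant $C$. With probability at least $1-\tau$, every set $R$ in the family satisfies
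\begin{equation}\label{eq:uc}
\cD(R)\le2P(R)+\tau\qquad\text{and}\qquad P(R)\le2\cD(R)+\tau .
\end{equation}

\subsection{Differential Privacy}

Neighboring samples differ by one replacement. We use the Laplace mechanism, basic composition, and the following standard facts \cite{DR14,KLNRS11}.
\begin{itemize}
\item \emph{Group privacy.} If $S,S'$ differ in $j$ records, then $\Pr[A(S)\in E]\le e^{\eps j}(\Pr[A(S')\in E]+j\delta)$.
\item \emph{Exponential mechanism.} Let $\sigma$ be a score of sensitivity one on $q$ options. Sampling proportionally to $e^{-\gamma\sigma}$ is $2\gamma$-DP. Except with probability $\eta$, the chosen score exceeds the minimum by at most $\ln(q/\eta)/\gamma$.
\item \emph{Advanced composition.} An adaptive sequence of $t$ steps, each $(\eps,\delta)$-DP, is $(\eps',t\delta+\eta)$-DP for $\eps'=\eps\sqrt{2t\ln(1/\eta)}+t\eps(e^\eps-1)$.
\item \emph{Subsampling.} An $(O(1),\delta)$-DP algorithm run on $m$ of $n$ records, drawn without replacement, is $(O(m/n),\delta)$-DP.
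\end{itemize}

\subsection{Fingerprinting Codes}

A word in $\{0,1\}^K$ is \emph{feasible} for a matrix $Z\in\{0,1\}^{d\times K}$ if it agrees with every constant column of $Z$.

\begin{theorem}[\cite{Tardos08}]
For every $d\ge2$ and $\xi\in(0,1)$ there are $K=O(d^2\log(d/\xi))$ and a joint distribution of a matrix $Z\in\{0,1\}^{d\times K}$ and a rule that maps words to sets of accused rows, with two properties. An algorithm that sees $Z$ outputs a feasible word for which no row is accused with probability at most $\xi$. For each $t$, an algorithm that sees $Z$ without row $t$ gets row $t$ accused with probability at most $\xi$.
\end{theorem}

\begin{corollary}[cf.\ \cite{BUV14}]\label{cor:fp}
There is $K_d=O(d^2\log d)$ such that, for every $K\ge K_d$, some random matrix $Z\in\{0,1\}^{d\times K}$ has the following property. Every algorithm that is $(1,\frac1{100d})$-DP in the rows of $Z$ outputs a feasible word with probability at most $1/20$.
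\end{corollary}

\begin{proof}
Take $\xi=1/(100d)$ and pad with zero columns. By privacy, each row is accused with probability at most $e\xi+1/(100d)$. So the output is feasible with probability at most $\xi+(e+1)/100<1/20$.
\end{proof}

\subsection{Graph Covers}

A \emph{cover} of a graph $\Gamma$ is a graph $\tG$ with a projection onto $\Gamma$ that maps the neighbors of each vertex bijectively to the neighbors of its image. A preimage of a vertex is a \emph{lift}. A path in $\Gamma$ lifts to a path starting at any chosen lift of its first vertex. Since free groups are residually finite, every finite graph has finite covers of arbitrarily large girth.

\section{Component-by-Component Learning Framework}\label{sec:framework}

\subsection{Representations and Oracles}

A \emph{$k$-component representation} of $\cC$ is a finite rooted tree of depth $k$. Each node $y_{\le i}$ at depth $i$ carries a nonempty class $\cC(y_{\le i})$. The root carries $\cC$, each leaf carries one concept, and each internal class is the union of its children's classes. This is the definition of \cite{KT26}, with the $i$th component naming the child taken at step $i$.

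In constructions it is enough that each child's class is contained in its parent's. Any missing concept can be given its own branch, along which the oracles have no choice and lose nothing. Branches that end early are padded in the same way.

\begin{definition}[Component oracles, following \cite{KT26}]\label{def:oracle}
The oracle $A_i$ maps a node $y_{<i}$ and a sample $S$ to a child $y_{\le i}$. For each node it must be $(4,\delta_A)$-DP between neighboring samples that are both realizable by $\cC(y_{<i})$. If $S$ is realizable by this class and $|S|\ge M_A(\tau)$, then with probability $1-\beta_A$ some $g\in\cC(y_{\le i})$ must satisfy $\err_S(g)\le\tau$. An \emph{improper last oracle} obeys the same conditions, except that it directly outputs an arbitrary function $g$.
\end{definition}

The privacy parameter $4$ is the one at which \cite[Theorem~5.1]{KT26} calls the oracles. We say that the oracles have \emph{loss} $\lambda$ if, on realizable samples of every size, $g$ can be taken to misclassify at most $\lambda$ examples, again with probability $1-\beta_A$. Then $M_A(\tau)\le\lceil\lambda/\tau\rceil$ for all $\tau$. On unrealizable samples our oracles return a fixed default.

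\subsection{Direct Sums}

For a class $\cB$, the domain of $\cB^{\oplus r}$ consists of $r$ disjoint copies of the domain of $\cB$ and one extra point. A concept uses any member of $\cB$ on each copy and a fixed label on the extra point. We denote this common example by $z_0$. The graph dimension of $\cB^{\oplus r}$ is at most $r$ times that of $\cB$.

\begin{lemma}\label{lem:sum}
Let $\pi$ be a distribution on $\cB$-realizable samples of size $d\ge2$ under which every $(1,\delta_0)$-DP algorithm has expected empirical error at least $1/4$. Let $\eps\le1$, $\delta\le\eps\delta_0/2$ and $\alpha\le1/16$. Then every $(\eps,\delta)$-DP $(\alpha,1/8)$-learner for $\cB^{\oplus r}$ uses more than $rd/(64\alpha\eps)$ examples. The same holds if both the algorithms and the learners are required to be proper.
\end{lemma}

\begin{proof}
Suppose a learner uses $n\le rd/(64\alpha\eps)$ examples. Given a sample $S$, place it in a uniformly random copy and fill the other copies with independent draws from $\pi$. Let $\cD$ give mass $16\alpha/(rd)$ to each of the $rd$ record slots and the remaining mass to $z_0$. Run the learner on $n$ draws from $\cD$ and restrict its output to the copy holding $S$. If $S\sim\pi$, the index of that copy is independent of the learner's input. So the expected error on $S$ is at most $1/16+1/8<1/4$.

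It remains to show that this algorithm is $(1,\delta_0)$-DP. Let $S,S'$ differ in one slot, and let $p,p'$ be the corresponding probabilities of some event. The number $J$ of draws from that slot is binomial with mean $\mu\le1/(4\eps)$. Redraw these $J$ examples from $\cD$ conditioned on avoiding the slot. The resulting sample is independent of $J$ and has the same law under $S$ and $S'$. Let $p_0$ be the probability of the event on this sample. Group privacy gives
\[
p\le\mathbb E[e^{\eps J}]\,p_0+\delta\,\mathbb E[Je^{\eps J}],
\qquad
p'\ge\mathbb E[e^{-\eps J}]\,p_0-\delta\mu .
\]
We have $\mathbb E[e^{\eps J}]\le e^{\mu(e^\eps-1)}\le e^{1/2}$, $\mathbb E[Je^{\eps J}]\le e^{3/2}\mu$ and $\mathbb E[e^{-\eps J}]\ge e^{-1/4}$. Hence $p\le ep'+7\mu\delta\le ep'+\delta_0$.
\end{proof}

\section{The Base Class}\label{sec:base}

\subsection{Construction}

Fix $d\ge2$ and $K\ge K_d$, and put $\Delta=20K$. Let $\Gamma$ be a finite $\Delta$-regular graph of girth greater than $4d$. A \emph{location} is an element of $\Lambda=V(\Gamma)^K$. The distance between two tuples of vertices is the largest graph distance in any coordinate. We write $\ell\sim\ell'$ if this distance is at most one.

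\paragraph{Points.}
Let $V_1=\Lambda$, with $\loc(\ell)=\ell$. For $t=2,\ldots,d$, let
\[
E_t=\{(u,\ell)\in V_{t-1}\times\Lambda:\ \ell\sim\loc(u)\}.
\]
Let $V_t$ consist of the sets $x\subseteq E_t$ in which exactly one location occurs an odd number of times as a second entry, and call that location $\loc(x)$. Every location $\ell$ is attained in every $V_t$, for instance by $\{(u,\ell)\}$ with $\loc(u)=\ell$. The domain is $\cX=V_d$.

\paragraph{Cells.}
For $F\subseteq V_{t-1}$ and $a\in V_t$, define
\[
[F,a]=\{x\in V_t:\ x\mathbin{\triangle}a\subseteq F\times\Lambda\}.
\]
A \emph{flag} is a sequence $(a_1,\ldots,a_d)$ with $a_t\in V_t$ and $\loc(a_t)\sim\loc(a_{t+1})$. Given a flag and a starting index $s$, set
\begin{equation}\label{eq:cell}
F_s=\{a_s\},\qquad F_t=[F_{t-1},a_t]\quad(s<t\le d).
\end{equation}
The set $F_d\subseteq\cX$ is the \emph{$s$th cell} of the flag. It depends only on $a_s,\ldots,a_d$. Note that $a_t\in F_t$ always holds and that $[F,a]$ is increasing in $F$. Therefore all cells are nonempty and are contained in the first cell.

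\begin{lemma}[Locality]\label{lem:local}
If $x$ lies in the $s$th cell, then $\loc(x)$ is within distance $d-s$ of $\loc(a_s)$.
\end{lemma}

\begin{proof}
It suffices to show that each $x\in F_t$, for $t>s$, satisfies $\loc(x)\sim\loc(u)$ for some $u\in F_{t-1}$. If $\loc(x)=\loc(a_t)$, take $u=a_{t-1}$. Otherwise $\loc(x)$ occurs an odd number of times in $x\mathbin{\triangle}a_t$, so this set contains a pair $(u,\loc(x))$. Then $u\in F_{t-1}$, and $\loc(x)\sim\loc(u)$ by the definition of $E_t$.
\end{proof}

\paragraph{Concepts.}
Having fixed $\cX$, choose a finite cover $\tG$ of $\Gamma$ with girth greater than $|\cX|\Delta^{d+1}$. Locations are lifted coordinate by coordinate. Two distinct lifts of one vertex are more than $4d$ apart, since a shortest path between them projects to a closed walk that contains a cycle. Thus
\begin{equation}\label{eq:unique}
\text{a ball of radius $2d$ in $V(\tG)^K$ contains at most one lift of each location.}
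\end{equation}
A concept $c$ of the base class $\cB$ is specified by a flag and a lift of $\loc(a_1)$, called its \emph{center}. Its \emph{support} is the first cell of the flag. It also has a \emph{name}, a label that no other concept uses. We define
\[
c(x)=\begin{cases}
\text{the lift of $\loc(x)$ within distance $d$ of the center},&x\text{ in the support of }c,\\
\text{the name of $c$},&\text{otherwise.}
\end{cases}
\]
The lift exists by Lemma~\ref{lem:local} and is unique by \eqref{eq:unique}. Every element of $V(\tG)^K$ is the center of some concept.

\subsection{Graph Dimension}

\begin{lemma}\label{lem:dim}
The graph dimension of $\cB$ is at most two.
\end{lemma}

\begin{proof}
We first show that among any three supports, one contains the intersection of the other two. As in \cite{ST26}, we prove this for the sets $F_t$ in \eqref{eq:cell}, with $s=1$, by induction on $t$. It is clear for singletons. Consider three sets $[F^i,a^i]$, $i=1,2,3$. Each is the intersection of $V_t$ with a subcube $Q^i$ of $\{0,1\}^{E_t}$ whose free coordinates are the pairs in $F^i\times\Lambda$. If two of the subcubes are disjoint, we are done. Otherwise their fixed coordinates are compatible, so all three have a common point. By induction we may assume $F^1\cap F^2\subseteq F^3$, and then $Q^1\cap Q^2\subseteq Q^3$.

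Now suppose that three examples $(x_i,w_i)$ are shattered. Each is consistent with several concepts, so no $w_i$ is a name. Some concept is consistent with all three. Hence $w_i$ is a lift of $\loc(x_i)$, and the $w_i$ are within distance $2d$ of each other.

Let $c_i$ be consistent with exactly the two examples other than the $i$th. Its support contains $x_j$ for $j\ne i$. If it also contained $x_i$, then $c_i(x_i)$ and $w_i$ would be different lifts of $\loc(x_i)$ within distance $2d$ of $w_j$, contrary to \eqref{eq:unique}. So each $x_i$ lies outside the support of $c_i$ and inside the other two supports. This contradicts the first paragraph.
\end{proof}

\subsection{Embedding a Fingerprinting Code}

\begin{proposition}\label{prop:hard}
There is a distribution on $\cB$-realizable samples of size $d$ under which every $(1,\frac1{100d})$-DP algorithm misclassifies all $d$ examples with probability at least $9/10$.
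\end{proposition}

\begin{proof}
\textbf{The sample.}
Draw $Z$ as in Corollary~\ref{cor:fp}. Independently for each column $j$, draw a uniformly random directed edge $(u_j^0,u_j^1)$ of $\tG$. For each row $t$, let
\[
\tl_t=\bigl(u_1^{Z_{t1}},\ldots,u_K^{Z_{tK}}\bigr),
\]
and let $\ell_t\in\Lambda$ be its projection. Independently for each $t$, draw $a_t$ uniformly among the elements of $V_t$ with location $\ell_t$. Any two tuples built from these edges are at distance at most one, so $(a_1,\ldots,a_d)$ is a flag.

Let $x_t$ be the first element of the $t$th cell in some fixed order of $\cX$. Let $w_t$ be the lift of $\loc(x_t)$ within distance $d-1$ of $\tl_t$, which exists by Lemma~\ref{lem:local}. The sample is $S=((x_t,w_t))_{t=1}^d$. Each $x_t$ lies in the first cell, and each $w_t$ is within distance $d$ of $\tl_1$. So $S$ is realized by the concept with this flag and center $\tl_1$.

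\textbf{One row affects one example.}
Fix the edges, and change row $t$ of $Z$ so that $\ell_t$ becomes $\ell_t'$. Keep $a_s$ for all $s\neq t$. If $t=1$, put $a_1'=\ell_1'$. Otherwise put
\[
a_t'=a_t\mathbin{\triangle}\{(a_{t-1},\ell_t)\}\mathbin{\triangle}\{(a_{t-1},\ell_t')\}.
\]
Both pairs belong to $E_t$. For fixed $a_{t-1}$, this map is a bijection from the elements with location $\ell_t$ to those with location $\ell_t'$. The new flag therefore has the correct distribution for the new matrix.

For $s>t$, the $s$th cell does not involve $a_t$. For $s<t$, the set $F_{t-1}$ in \eqref{eq:cell} contains $a_{t-1}$, so $[F_{t-1},a_t']=[F_{t-1},a_t]$ and the cell is again unchanged. The $s$th example depends only on the $s$th cell and on $\tl_s$. Thus the coupled samples differ only in position $t$. If $A$ is $(1,\frac1{100d})$-DP, it follows that for fixed edges the map from $Z$ to $h=A(S)$ is $(1,\frac1{100d})$-DP.

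\textbf{Decoding.}
For each column $j$, take the $j$th coordinates of all tuples in the range of $h$. Let $L_j$ be the set of vertices of $\tG$ within distance $d$ of one of them. Since $|L_j|\le|\cX|\Delta^{d+1}$ is less than the girth, $L_j$ induces a forest. Root its trees by a rule that depends only on $L_j$. Output the word whose $j$th bit is $1$ if $u_j^1$ is the parent of $u_j^0$, and $0$ otherwise. The edges are independent of $Z$, so this word is a private function of $Z$. By Corollary~\ref{cor:fp}, it is feasible with probability at most $1/20$.

Suppose that column $j$ is constant with value $b$, and call it \emph{bad} if $u_j^{1-b}$ is the parent of $u_j^b$. The sample does not use $u_j^{1-b}$. Given $Z$, $u_j^b$ and $h$, it is therefore uniform among the $\Delta$ neighbors of $u_j^b$. So some column is bad with probability at most $K/\Delta=1/20$.

Finally, suppose that $h(x_t)=w_t$ for some $t$. Then $u_j^0,u_j^1\in L_j$ for every $j$, and one of these two adjacent vertices is the parent of the other. If no column is bad, the output word is feasible. Hence $h$ is correct on some example with probability at most $1/20+1/20$.
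\end{proof}

\section{The Lower Bound}\label{sec:lower}

\begin{theorem}\label{thm:main}
For all $k\ge3$ and $d\ge2$, there is a finite class $\cC$ of graph dimension at most $k$, with a $k$-component representation, for which the following hold.
\begin{enumerate}
\item For all $0<\delta_A\le\beta_A<1$ there are component oracles, the last one improper, with loss
\[
\lambda=O\!\left(\Bigl(\frac d{\sqrt k}+k\Bigr)\log^2\frac{dk}{\delta_A}\right).
\]
\item For $\eps\le1$, $\delta\le\eps/(200d)$ and $\alpha\le1/16$, every $(\eps,\delta)$-DP $(\alpha,1/8)$-learner for $\cC$, proper or not, uses $\Omega(kd/(\alpha\eps))$ examples.
\end{enumerate}
\end{theorem}

Theorem~\ref{thm:intro-main} follows by taking $d=\lceil\alpha M/\sqrt k\rceil\ge k^{3/2}$.

Put $r=\lfloor(k-1)/2\rfloor$, $b=\lceil K_d/r\rceil$ and $K=rb$, and let $\cC=\cB^{\oplus r}$. Lemma~\ref{lem:dim} gives the bound on the dimension. Proposition~\ref{prop:hard} and Lemma~\ref{lem:sum} give part~2. The rest of this section proves part~1, with the parameters
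\[
\eta=\frac{\delta_A}{9rb},\qquad
\gamma=\frac1{8\sqrt{b\ln(1/\eta)}},\qquad
B=\frac{e(2d+1)}\eta,\qquad
p=\frac2\gamma\ln\frac B\eta .
\]
Since $K_d=O(d^2\log d)$, we have $p=O\bigl((d/\sqrt k+1)\log^2(dk/\delta_A)\bigr)$.

\subsection{Finding a Nearby Vertex}

The following procedure is a variant of the choosing mechanism of \cite{BNS13}. Let $P$ be a multiset of vertices contained in some ball of radius $d$ in $\tG$. By the girth assumption, the ball is a tree and contains the unique shortest path between any two of its vertices. Let $H(P)$ be the union of the shortest paths between elements of $P$. For $u\in H(P)$, let $\dep_P(u)$ be $|P|$ minus the largest number of elements of $P$ in one component of $H(P)-u$.

The procedure $\textsc{Near}(P)$ gives each $u\in H(P)$ the weight $e^{\gamma\dep_P(u)}$ and gives a failure symbol the weight $B$. It samples an output in proportion to these weights.

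\begin{lemma}\label{lem:near}
If $|P|\ge p$, then $\textsc{Near}(P)\in H(P)$ with probability at least $1-\eta$. If $P'$ is $P$ with one vertex added, and $P'$ lies in a ball of radius $d$, then $\textsc{Near}(P)$ and $\textsc{Near}(P')$ satisfy the $(\gamma,\eta)$-DP inequality in both directions.
\end{lemma}

\begin{proof}
A centroid of $P$ in the tree $H(P)$ has depth at least $|P|/2$. The failure probability is thus at most $Be^{-\gamma p/2}=\eta$.

Adding a vertex raises each depth in $H(P)$ by zero or one. It adds at most $2d+1$ vertices to the tree, each of depth at most one, so their total weight is at most $\eta B$. The weights $w,w'$ of any event therefore satisfy $w\le w'\le e^\gamma w+\eta B$. The total weights satisfy $B\le\Sigma\le\Sigma'\le(e^\gamma+\eta)\Sigma$. Hence $w'/\Sigma'\le e^\gamma w/\Sigma+\eta$ and $w/\Sigma\le e^\gamma w'/\Sigma'+\eta$.
\end{proof}

\subsection{The Representation and the Oracles}

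A node records a set of \emph{live} copies, a counter $q\le r$, and vertices $\kappa_1,\ldots,\kappa_{qb}$ of $\tG$ for each live copy. Its class is a product over the copies. A live copy may use any concept whose center is within distance $d$ of $\kappa_j$ in each coordinate $j\le qb$. Every other copy is fixed to one concept. At the root, all copies are live and $q=0$.

There are two kinds of children. A \emph{discard} fixes one live copy to the first concept it currently allows. An \emph{advance} increases $q$ by one and specifies the next $b$ vertices in every live copy. A node is \emph{final} if $q=r$ or no copy is live. Every branch reaches a final node within $2r\le k-1$ steps, and we repeat that node until depth $k-1$. The children of a node at depth $k-1$ are its individual concepts.

Each example in a copy casts a \emph{vote} in $V(\tG)^K$. If its label is a tuple, the vote is that tuple. If its label is a name, the vote is the center of the named concept. In a realizable sample, all votes in a copy are within distance $d$ of the center of the realizing concept.

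\paragraph{The oracles $A_1,\ldots,A_{k-1}$.}
At a node that is not final, let $m_i$ be the number of examples in copy $i$, and proceed as follows.
\begin{enumerate}
\item Compute $\widehat m=\min_{i\text{ live}}m_i+\Lap(1)$.
\item If $\widehat m\le2p$, discard a live copy $i$ chosen with probability proportional to $e^{-m_i/2}$.
\item Otherwise advance. For each live copy and each of the next $b$ coordinates $j$, obtain $\kappa_j$ by running $\textsc{Near}$ on the $j$th coordinates of the votes in that copy. On failure, use a fixed vertex.
\end{enumerate}

\paragraph{The oracle $A_k$.}
On discarded copies and on the extra point, output the fixed labels. In a live copy, the whole tuple $\kappa\in V(\tG)^K$ is known. Let $s$ be the number of examples in that copy whose label is a name. If $s\ge1$ and $s+\Lap(1)>1+\ln(1/\eta)$, output the named concept on that copy. Otherwise map each $x$ to the lift of $\loc(x)$ within distance $2d$ of $\kappa$, using a fixed label if there is none.

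\subsection{Privacy Analysis}

Consider two neighboring realizable samples. Steps 1 and 2 are each $1$-DP. In Step~3, the replacement affects at most two copies, and hence at most $2b$ calls to $\textsc{Near}$. The input of each such call changes by at most one deletion and one insertion. By Lemma~\ref{lem:near}, each satisfies the $(2\gamma,4\eta)$-DP inequality. Advanced composition bounds the privacy loss of Step~3 by
\[
2\gamma\sqrt{4b\ln(1/\eta)}+16b\gamma^2\le1,
\]
with additive term $(8b+1)\eta\le\delta_A$. So $A_1,\ldots,A_{k-1}$ are $(2,\delta_A)$-DP on realizable neighbors.

For $A_k$, consider one of the at most two affected copies. If both samples contain the same name there, the Laplace test is $1$-DP. Otherwise $s\le1$ in both samples, and in each a concept is released with probability at most $\eta$. Thus $A_k$ is $(2,2\eta)$-DP on realizable neighbors.

\subsection{Utility Analysis}

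Except with probability $e^{-p}\le\eta$, the noise in Step~1 has magnitude at most $p$. If the oracle discards, then some live copy has at most $3p$ examples. Except with probability $\eta$, the chosen copy has at most $3p+2\ln(r/\eta)$. Changing the realizing concept on this copy misclassifies only those examples.

If the oracle advances, every live copy has at least $p$ votes. Except with probability $rb\eta$, every call to $\textsc{Near}$ returns a vertex on a shortest path between votes. Such a vertex is within distance $d$ of the corresponding coordinate of the realizing center. The realizing concept then belongs to the child, and nothing is lost. The total failure probability is at most $(rb+2)\eta\le\beta_A$.

For $A_k$, a released concept is the realizing one. If none is released in a live copy, then $s\le1+2\ln(1/\eta)$, except with probability $\eta$. All labels in that copy other than names are within distance $d$ of the center, hence within $2d$ of $\kappa$. By \eqref{eq:unique}, they are predicted correctly. So $A_k$ has loss at most $r(1+2\ln(1/\eta))$, except with probability $r\eta\le\beta_A$. This completes the proof of Theorem~\ref{thm:main}. \qed

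\section{A Matching Upper Bound}\label{sec:upper}

With many labels, the number of ways to relabel a sample is not controlled by the graph dimension. We therefore erase inconsistent examples instead of relabeling them. To keep sample sizes fixed, we assume that some example $z_0$ is consistent with every concept. This holds for the classes above, and amounts to letting the oracles accept blank records.

\begin{theorem}\label{thm:upper}
There is a constant $c>0$ such that the following holds for all $\alpha,\eps,\delta\in(0,1)$. Put $\tau=\beta_A=c\alpha/k$ and $\delta_A=\min\{\tau,\delta/(8k)\}$. Let $\cC$ have graph dimension $v\ge1$, a common example $z_0$, and $k$ component oracles with these parameters, the last one possibly improper. Then $\cC$ has an $(\eps,\delta)$-DP $(\alpha,1/8)$-learner using
\[
O\!\left(\frac{\sqrt{k\log(2/\delta)}}\eps\max\left\{\frac v\tau\log\frac{v}\tau,\;M_A(\tau)\right\}\right)
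\]
examples.
\end{theorem}

\begin{proof}
Let $m$ be a large constant multiple of the maximum above. Split the input into three blocks $W,U,U'$ of size $m/\gamma$ each, where $\gamma$ is a small constant multiple of $\eps/\sqrt{k\log(2/\delta)}$. Round $i$ is as follows.
\begin{enumerate}
\item Draw $m$ examples $T$ without replacement, from $U$ if $i<k$ and from $U'$ if $i=k$.
\item The \emph{pattern} of a concept is the set of positions of $T$ on which it is correct. For each pattern $I$ of $\cC(y_{<i})$, let $\sigma(I)$ be the least number of errors on $W$ among the concepts of that class with pattern $I$. Choose $I$ with probability proportional to $e^{-\gamma\sigma(I)}$.
\item Replace the examples outside $I$ by $z_0$, and call $A_i$ on the result.
\end{enumerate}
The input of $A_i$ is always realizable by $\cC(y_{<i})$. The learner returns the hypothesis $f$ produced by $A_k$.

\textbf{Privacy.}
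Each round is $2\gamma$-DP in $W$. Now change position $j$ of $T$, and group the patterns by $J=I\setminus\{j\}$. Let $\sigma^*(J)$ be the least score in the group. Neither the collection of sets $J$ nor $\sigma^*(J)$ depends on the $j$th example. A group has at most two patterns, so its weight is between $e^{-\gamma\sigma^*(J)}$ and twice that value. Its probability therefore changes by a factor of at most $4$. For a given $J$, the possible oracle inputs are realizable and differ only in position $j$.

Hence a round is $(4+\ln4,4\delta_A)$-DP in $T$. By subsampling, it is $(O(\gamma),4\delta_A)$-DP in $U$ and in $U'$. Advanced composition over the $k$ rounds gives $(\eps,\delta)$-DP.

\textbf{Utility.}
Consider the sets of examples on which one concept errs, and the sets on which one concept is correct and another errs. They form a family of VC dimension $O(v)$. The block $W$ and each $T$ are i.i.d.\ samples, and by Sauer's lemma there are at most $(m+1)^v$ patterns. So, except with probability $4k\tau$, three things hold in all rounds: \eqref{eq:uc} holds for $W$ and $T$, the score $\sigma(I)$ is within $\tau|W|$ of the minimum, and the oracle succeeds. Assume this event.

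Let $o_i$ be the least value of $\err_W$ on $\cC(y_{\le i})$, so that $o_0=0$. In round $i$, let $h$ attain $\sigma(I)$. Then $\err_W(h)\le o_{i-1}+\tau$. For $i<k$, the oracle leaves a concept $g\in\cC(y_{\le i})$ such that the examples on which $h$ is correct and $g$ errs form at most a $\tau$ fraction of $T$. Applying \eqref{eq:uc} twice shows that they form at most a $7\tau$ fraction of $W$. Thus $o_i\le o_{i-1}+8\tau$.

In the last round, $\err_W(h)\le8k\tau$, so $\err_T(h)\le35k\tau$ and $\err_T(f)\le36k\tau$. Including the failure event, $\mathbb E[\err_T(f)]\le40k\tau$. The last $T$ is independent of $W$ and $y_{<k}$, and $f$ is a $(6,4\delta_A)$-DP function of it. Replacing one example of $T$ by a fresh one gives
\[
\mathbb E[\err_\cD(f)]\le e^6\,\mathbb E[\err_T(f)]+4\delta_A\le\alpha/8
\]
for small $c$. Markov's inequality finishes the proof.
\end{proof}

\section{Applications to Binary Classes}\label{sec:binary}

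Discarding copies also gives lower bounds in the original setting of \cite{KT26}. In this section all classes are binary and all oracles are proper.

\subsection{Very Small \texorpdfstring{$\delta$}{delta}}

\begin{theorem}\label{thm:pure}
For every $k\ge3$ there is a class of VC dimension at most $k$ with $k$ component oracles of loss $O(k)$, for $\delta_A=0$ and $\beta_A=1/(32k)$, such that the following holds. If $\eps\le1$, $\delta\le\eps2^{-2k^2}$ and $\alpha\le1/16$, every proper $(\eps,\delta)$-DP $(\alpha,1/8)$-learner uses $\Omega(k^3/(\alpha\eps))$ examples.
\end{theorem}

Here the maximum in \eqref{eq:KT} is $O(k^2/\alpha)$, so the overhead is $\Omega(k/\eps)$.

\begin{proof}
Let $r=\lfloor(k-1)/2\rfloor$, $b=3k$ and $s=rb$, so that $9\le s<2k^2$. Take the direct sum of $r$ copies of the class consisting of the zero function and the point functions on $\{0,1\}^s$.

For the lower bound, let the sample consist of $d=\lfloor s/4\rfloor$ copies of a uniformly random point, labeled $1$. By group privacy, a proper $(1,2^{-s})$-DP algorithm outputs the right point function with probability at most $e^d(1+d)2^{-s}\le(\sqrt e/2)^s<3/4$. Now apply Lemma~\ref{lem:sum}.

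For the oracles, use Steps 1--3 of Section~\ref{sec:lower}, with $m_i$ counting positive examples, $\eta=\beta_A/(r+2)$ and $p=2b+2\ln(1/\eta)$. A live copy allows the zero function and the point functions with a recorded prefix. A discard fixes a copy to zero and loses at most $3p+2\ln(r/\eta)=O(k)$ examples.

An advance appends $b$ bits to each prefix, and the $r$th advance also removes the zero function from the live copies. A string of $b$ bits is chosen with probability proportional to $e^{t/2}$, where $t$ counts the positive examples in the copy that have these bits in the next $b$ positions. This step is $2$-DP. With at least $p$ positive examples, a copy receives wrong bits with probability at most $2^be^{-p/2}\le\eta$. A successful advance loses nothing, and a single concept remains after at most $2r$ steps.
\end{proof}

\subsection{Less Accurate Oracles}

We use two published results on thresholds over $[N]$, for large $N$. First, there is a $(1,\delta_A)$-DP algorithm that receives $n_{\mathrm{IP}}=O(\log^*N\cdot\log^2(\log^*N/\delta_A))$ numbers in $\{0,\ldots,N\}$ and, with probability $1-\delta_A$, returns a number between their minimum and maximum \cite{CLNSS23}. Second, there are constants $\alpha_0,\eps_0,c_0>0$ such that, for $\delta\le c_0/(\log^*N)^3$, every $(\eps_0,\delta)$-DP $(\alpha_0,1/8)$-learner for the direct sum of $r$ threshold classes uses $\Omega(r\log^*N)$ examples \cite{DS26}.

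\begin{theorem}\label{thm:accuracy}
Let $\tau\le1/2$, $k\ge6/\tau$, and let $N$ be large. There is a class with $k$ component oracles satisfying $M_A(\tau)=\tO(\log^*N/\tau)$, for $\beta_A=\delta_A$, for which every learner with the parameters above uses $\Omega(e^{\tau k/12}\log^*N/\tau)$ examples.
\end{theorem}

\begin{proof}
Let $g=\lceil2/\tau\rceil\le k/2$, and take the direct sum of $r=\lfloor ge^{k/(4g)}\rfloor$ copies of the class $\{x\mapsto\mathbf 1[x\le t]:0\le t\le N\}$. Since $g\le3/\tau$, the lower bound follows from \cite{DS26}.

In each of the first $k-g$ steps, suppose that $r'>g$ copies are live. Form $g$ disjoint groups of $\lfloor r'/g\rfloor$ live copies. Use the exponential mechanism to choose a group with few examples, and fix its copies to zero. On a sample of size $m$ this loses at most $m/g+2\ln(g/\beta_A)$ examples, which is at most $\tau m$ once $m\ge(4/\tau)\ln(g/\beta_A)$. Each such step multiplies $r'$ by at most $1-1/(2g)$, so at most $g$ copies remain.

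Each of the last $g$ steps fixes one remaining copy. Run the interior-point algorithm on the $n_{\mathrm{IP}}$ largest positive points of that copy, padded with zeros, and use its output as the threshold. One replacement changes at most one element of this multiset, so the step is private. It misclassifies at most $n_{\mathrm{IP}}$ examples.
\end{proof}

This class has VC dimension $r$. If $\log^*N$ is a large polynomial in $k$, the lower bound is also much larger than the dimension term of \eqref{eq:KT}.

\end{document}
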